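# Minimax Regret for Ridge Bandits with an Interior Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge function is constant on hyperplanes, so it can be minimised without identifying its direction. We determine what this is worth in adversarial bandit convex optimisation on a symmetric body $\mathcal K\subset\mathbb R^d$ when the optimal hyperplane meets $\rho\mathcal K$. For long horizons and up to logarithmic factors, the worst-case minimax regret is $\sqrt n$ if $\rho\le 1/(16\sqrt d)$ and $\rho^{3/2}d\sqrt n$ if $\rho\ge C\sqrt{\log(n)/d}$. The dimension therefore costs nothing up to a threshold, at which the regret jumps by a factor of $d^{1/4}$.

## 1 Introduction

Fix a convex body $\mathcal K=-\mathcal K$ in $\mathbb R^d$ and a horizon $n\ge2$. Before play begins, an adversary fixes a hidden non-zero vector $\theta$ and losses $f_1,\dots,f_n$ on $\mathcal K$, each of which is:

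(a) convex;

(b) bounded, with values in $[0,1]$; and

(c) of the form $f_t(x)=g_t(\langle x,\theta\rangle)$.

In round $t$ the learner plays $x_t\in\mathcal K$, possibly at random, and sees only $f_t(x_t)$. Lattimore (2021) proved that the minimax regret of this game is $\tilde O(d\sqrt n)$. The matching lower bound comes from linear losses, whose optimal hyperplane only touches $\mathcal K$.

What happens when that hyperplane cuts through the middle of the body? Many lines then contain an optimal action, and the learner needs just one of them. For a known $\rho\in(0,1]$, let
$$
\mathfrak R_n(\mathcal K,\rho)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \sup_{x\in\rho\mathcal K}\ \mathbb E\left[\sum_{t=1}^n f_t(x_t)-f_t(x)\right].
$$
The learner may still use all of $\mathcal K$. Whenever the total loss has a minimiser in $\rho\mathcal K$, the inner supremum is the ordinary regret.

**Theorem 1.** *There is a universal constant $C$ such that, for every symmetric convex body $\mathcal K$:*

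*(a) $\mathfrak R_n(\mathcal K,\rho)\le C\sqrt n\log^5 n$ if $\rho\le1/(16\sqrt d)$;*

*(b) $\mathfrak R_n(\mathcal K,\rho)\le C(1+\rho^{3/2}d)\sqrt n\log^{10}n$ for all $\rho\in(0,1]$.*

**Theorem 2.** *There are universal constants $c,C>0$ such that, if $n\ge d^2$ and $C\sqrt{\log(n)/d}\le\rho\le1$, then some symmetric polytope $\mathcal K$ satisfies*
$$
\mathfrak R_n(\mathcal K,\rho)\ge c\,\rho^{3/2}d\sqrt{n/\log n}.
$$
*This holds even when all the losses share a minimiser in $\rho\mathcal K$.*

The $\sqrt n$ in Theorem 1(a) is the usual cost of the one-dimensional problem, which for $n\ge\rho^{-2}$ is incurred even when $\theta$ is known. For $n$ polynomial in $d$, the two theorems show that enlarging $\rho$ by a factor $O(\sqrt{\log d})$ can multiply the worst-case regret by $\tilde\Omega(d^{1/4})$. The behaviour inside that window is not determined here. Our policy also needs to know $\rho$, and it is not computationally efficient.

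**Related work.** The closest result is Lattimore's, which Theorem 1 improves, up to logarithms, by a factor $d$ below the threshold and $\rho^{-3/2}$ above it. Applying his theorem to $\rho\mathcal K$ gains nothing, since the game is invariant under scaling. Later work on convex ridge losses analyses Thompson sampling (Bakhtiari et al., 2025; Li, 2026). Saha et al. (2021) study a version in which the index is revealed to the learner.

For general convex losses, Bakhtiari et al. (2026) prove a bound of $\tilde O(d^{3/2}\sqrt n)$, and Rajaraman and Han (2026) a lower bound of order $d^{4/3}\sqrt n$. A central optimum does not remove the dimension there: the $\Omega(d\sqrt n)$ bound of Shamir (2013) uses quadratics whose minimisers approach the origin.

Regret that shrinks with the comparator was studied by van der Hoeven et al. (2020). Without knowing $\rho$, they obtain $\tilde O(1+\rho d\sqrt n)$ for linear losses on a ball, and rates of order $n^{3/4}$ for convex losses when $f_t(0)$ is known.

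The idea of searching a random subspace for a minimiser comes from Bayesian optimisation (Wang et al., 2016; Cartis et al., 2020). On the Euclidean ball, a random subspace of dimension $O(\rho^2d+\log n)$ suffices and gives regret $\tilde O((1+\rho^2d)\sqrt n)$. By Theorem 2, the ball is not the hardest body. A random line also cannot give Theorem 1(a), because any random point $v$ of the $\ell_1$-ball has $\mathbb E|v_i|\le1/d$ for some $i$. Rajaraman et al. (2023) study the time needed to reach a given correlation with $\theta$, for a known, fixed link on the Euclidean ball.

Our proofs borrow volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), high-order differences (Fabian, 1967), and random polytopes in the manner of Gluskin (1981).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $\|\cdot\|_{\mathcal K}$ for the norm with unit ball $\mathcal K$, and $\|x\|_S^2=x^\top Sx$. The support function of $A$ is $h_A$, and $Z$ is a standard Gaussian vector. The letter $C$ denotes universal constants that may change between lines. We set $L=\lceil C_0\log n\rceil$, where the universal constant $C_0$ is large compared with the constants $C$ in the proofs.

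Outside Section 5, $\theta$ is scaled so that $h_{\mathcal K}(\theta)=1$, and $u(x)=\langle x,\theta\rangle$. Each $g_t$ is then a convex map from $[-1,1]$ to $[0,1]$.

## 2 Good actions from weak signals

We start by choosing coordinates.

**Lemma 3.** *Let $N=2d$. After a linear change of coordinates, $\mathcal K\subset B$ and there are $b_1,\dots,b_N\in\mathcal K$ with $\sum_m b_mb_m^\top=I$.*

*Proof.* Choose the points to maximise $\det\sum_m b_mb_m^\top$, and choose coordinates in which this matrix is $I$. For $x\in\mathcal K$, let $M=I+xx^\top$. If $y$ is any of $b_1,\dots,b_N,x$, then maximality gives
$$
\det(M)\,(1-\|y\|^2_{M^{-1}})=\det(M-yy^\top)\le1 .
$$
Summing over $y$ yields $(1+\|x\|^2)(N+1-d)\le N+1$, so $\|x\|\le1$. ∎

In these coordinates,
$$
\sum_m u(b_m)b_m=\theta,\qquad \sum_m u(b_m)^2=\|\theta\|^2\ge1,\qquad \Big\|\sum_m e_mb_m\Big\|^2\le\sum_m e_m^2\quad\text{for all reals }e_m. \tag{1}
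$$

Call a random vector $\zeta$ *subgaussian* if $\mathbb P(|\langle y,\zeta\rangle|>t)\le2e^{-t^2/2}$ for all unit $y$ and $t>0$. Three classical results are needed.

- **The $MM^*$ estimate** of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapters 2–3). Some positive definite $T$ satisfies $\mathbb E\|TZ\|_{\mathcal K}=1$ and $\mathbb E\,h_{\mathcal K}(T^{-1}Z)\le Cd\log(2d)$.
- **Sudakov's inequality** (Vershynin, 2018, §7.4). A bounded set $A$ contains an $\epsilon$-net $\mathcal N$ with $\sqrt{\log|\mathcal N|}\le C\,\mathbb E\,h_A(Z)/\epsilon$.
- **Talagrand's comparison theorem** (Vershynin, 2018, §§8.5–8.6). For subgaussian $\zeta$, any norm $\|\cdot\|_\circ$ and $t\ge1$, we have $\mathbb P(\|\zeta\|_\circ>Ct\,\mathbb E\|Z\|_\circ)\le2e^{-t^2}$.

The next lemma extracts a useful action from a signal that may be far too weak to estimate $\theta$.

**Lemma 4.** *Suppose that $\mathcal K\subset B$, $d\le n$ and $L\le\alpha\le\sqrt d$. There are maps $\psi_1,\psi_2:\mathbb R^d\to\mathcal K$, not depending on $\theta$, with the following property. Let $Y=a\theta+e+\zeta$, where $|a|\ge\alpha$ and $\|e\|\le1$ are fixed and $\zeta$ is subgaussian. Then, with probability at least $1-6e^{-L}$,*
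$$
\max_{k=1,2}|u(\psi_k(Y))|\ge\frac{\alpha^2}{dL^4}.
$$

*Proof.* Take $T$ from the $MM^*$ estimate and put $\lambda=\alpha/(dL^2)$. Let $S$ be $T$ with its eigenvalues capped at $\lambda$, and let $P$ project onto the eigenspaces of $T$ with eigenvalue at most $\lambda$. Since $S^2\preceq T^2$ and $T^{-1}P\preceq\lambda T^{-2}$,
$$
\mathbb E\|SZ\|_{\mathcal K}\le1,\qquad \mathbb E\,h_{\mathcal K}(T^{-1/2}PZ)\le C\sqrt\lambda\,dL .
$$
Apply Sudakov's inequality to $T^{-1/2}P\mathcal K$ at scale $\lambda^{-1/2}$. This gives $\mathcal N\subset\mathcal K$ with $\sqrt{\log|\mathcal N|}\le C\lambda dL\le\alpha/100$ such that each $x\in\mathcal K$ has a $z\in\mathcal N$ with
$$
\|x-z\|_{S^{-1}}^2=\|T^{-1/2}P(x-z)\|^2+\|(I-P)(x-z)\|^2/\lambda\le5/\lambda. \tag{2}
$$
Define
$$
\psi_1(Y)=\arg\max_{z\in\mathcal N}\ \langle z,Y\rangle,\qquad
\psi_2(Y)=\arg\max_{x\in\mathcal K}\ \Big(\langle x,Y\rangle-\tfrac L2\|x\|^2_{S^{-1}}\Big).
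$$
Changing the signs of $a$ and $\theta$ if necessary, assume $a>0$. Each of the following fails with probability at most $2e^{-L}$, the first by a union bound and the second by Talagrand's theorem:
$$
\max_{z\in\mathcal N}|\langle z,\zeta\rangle|\le\frac\alpha{20},\qquad \|S\zeta\|_{\mathcal K}\le\frac L2,\qquad |u(S\zeta)|\le\sqrt{2L}\,\|S\theta\|. \tag{3}
$$
Assume all three hold. Take $x\in\mathcal K$ with $u(x)=1$, and take $z$ as in (2).

**Case 1: $u(z)\ge1/2$.** Then $u(\psi_1(Y))\ge\frac12-\frac2a(1+\frac\alpha{20})\ge\frac14$, which is enough.

**Case 2: $u(z)<1/2$.** Completing the square shows that $\hat x=\psi_2(Y)-S\zeta/L$ maximises
$$
y\mapsto a\,u(y)+\langle y,e\rangle-\tfrac L2\|y\|_{S^{-1}}^2
$$
over $\mathcal K-S\zeta/L$. By (3), this set contains $\mathcal K/2$. For every $y$ we have $|\langle y,e\rangle|\le\frac\lambda{2L}+\frac L2\|y\|^2_{S^{-1}}$. Hence
$$
u(\hat x)\ge u(y)-\frac{\lambda+L\|y\|_{S^{-1}}^2}{\alpha}\qquad\text{for all }y\in\mathcal K/2 .
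$$
Let $\eta=S\theta/\|S\theta\|$ and $\beta=\alpha\lambda/(40L)$, and choose
$$
y=\beta(x-z)+\sqrt{2/L}\,S\eta .
$$
Jensen's inequality gives $\|S\eta\|_{\mathcal K}\le2\,\mathbb E\|SZ\|_{\mathcal K}\le2$, so $y\in\mathcal K/2$. Moreover, $u(y)\ge\beta/2+\sqrt{2/L}\,\|S\theta\|$, and (2) gives $L\|y\|^2_{S^{-1}}\le\alpha\beta/4+4\lambda$. With the last inequality in (3),
$$
u(\psi_2(Y))\ge\frac\beta4-\frac{5\lambda}\alpha\ge\frac\beta8\ge\frac{\alpha^2}{dL^4}.\qquad∎
$$

## 3 Reduction to three dimensions

Once a good line is available, the following result finishes the job.

**Theorem 5** (Lattimore, 2021, Theorem 2). *If $B\subset\mathcal K$ and the losses are also $1$-Lipschitz, then the minimax regret against $\mathcal K$ is at most $Cd\sqrt n\log(n\operatorname{diam}\mathcal K)$.*

By John's theorem, there are coordinates with $nB\subset\mathcal K\subset n\sqrt d\,B$. The losses are then $1$-Lipschitz on $(1-1/n)\mathcal K$, and restricting to this set costs at most $1$. So every symmetric body satisfies
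$$
\mathfrak R_n(\mathcal K,1)\le Cd\sqrt n\log(nd). \tag{4}
$$
The real work is to find the line cheaply while the links keep changing.

**Proposition 6.** *Suppose that $n\ge dL^3$ and that either*

*(a) $\rho\le1/(16\sqrt d)$ and $R=L^4\sqrt n$; or*

*(b) $1/(16\sqrt d)<\rho\le L^{-4}$ and $R=L^9\rho^{3/2}d\sqrt n$.*

*Then there is a policy that halts at a stopping time $\tau\le n$ and returns $v,z_1,z_2\in\mathcal K$ such that, for every adversary and $x\in\rho\mathcal K$,*
$$
\mathbb E\left[\sum_{t=1}^\tau f_t(x_t)-f_t(x)\right]\le CLR,\qquad
\mathbb P\Big(\tau<n\ \text{ and }\max_{y\in\{v,z_1,z_2\}}|u(y)|<\rho\Big)\le\frac1n .
$$

*Proof of Theorem 1.* If $n<dL^3$, always play the origin. By convexity the regret is at most $\rho n\le\rho\sqrt{dn}\,L^{3/2}$. This proves both parts, since $\rho\sqrt d\le1+\rho^{3/2}d$. If $n\ge dL^3$ and $\rho>L^{-4}$, then part (b) follows from (4).

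In every remaining case, run the policy of Proposition 6. Afterwards use (4) on $\operatorname{conv}(\pm v,\pm z_1,\pm z_2)$, which has dimension at most three. If one of the returned points has $|u|\ge\rho$, this set contains an action with the same losses as $x$. The total regret is at most $CLR+C\sqrt n\log n+1$. ∎

## 4 Proof of Proposition 6

The argument uses two lemmas about functions of one variable. For convex $G:[-1,1]\to[0,n]$, define
$$
\Phi(r)=\max\{G(r),G(-r)\}-G(0),\qquad s=\inf_{0<r\le1}\Phi(r)/r .
$$

**Lemma 7.** *The ratio $\Phi(r)/r$ is non-negative and non-decreasing on $(0,1]$. For all $r$, we have $|G(r)-G(0)|\le\Phi(r)\le n|r|$ and $G(0)-G(r)\le s|r|$.*

*Proof.* The function $\Phi$ is even and convex, with $\Phi(0)=0$ and $\Phi(1)\le n$. For $r,q\in(0,1]$, convexity of $G$ gives
$$
\frac{G(0)-G(\pm r)}r\le\frac{G(\mp q)-G(0)}q\le\frac{\Phi(q)}q .
$$
All the claims follow. ∎

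Let $\sigma=1/(16\sqrt L)$ and $\kappa=1/(256L^2)$. Let $\xi$ be a standard Gaussian and $\bar\xi=\xi\mathbf 1(|\xi|\le\sqrt L)$. For $w\in[0,1]$, put
$$
\bar G(r)=\mathbb E\,G(r+\sigma w\bar\xi),\qquad D=\max\{\bar G(w/4),\bar G(-w/4)\}-G(0).
$$
Jensen's inequality and $|\sigma\bar\xi|\le1/16$ show that
$$
sw/4\le\Phi(w/4)\le D\le\Phi(w/2). \tag{5}
$$
Let $c_j$ be the derivative at zero of the $j$th Lagrange polynomial for the nodes $-L,\dots,L$. Then $c_0=0$ and $\sum_jc_j=0$, while for $j\neq0$,
$$
|c_j|=\frac{(L!)^2}{|j|\,(L-j)!\,(L+j)!}\le\frac1{|j|}.
$$

**Lemma 8.** *Let $w>0$ and $r_0=\pm w/4$, and let $A$ be the right derivative of $\bar G$ at $r_0$. If $|r|\le8w$, then*
$$
\Big|\frac1\kappa\sum_jc_j\bar G(r_0+j\kappa r)-Ar\Big|\le1,\qquad
\max_{|j|\le L}\bar G(r_0+j\kappa r)-G(0)\le4D+1 .
$$

Its proof is deferred to Section 6.

*Proof of Proposition 6.* The policy explores around a reference point $v$. Convexity lets it certify that another point is better than $v$, and ensures that expensive exploration produces a strong signal. We use the coordinates of Lemma 3 and set
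$$
\epsilon=L^2\sqrt n,\qquad\delta=L^3\sqrt n,\qquad\nu=L^7\sqrt{dn}.
$$
In case (b), take $\psi_1,\psi_2$ from Lemma 4 with $\alpha=L^2\sqrt{\rho d}\in[L,\sqrt d]$. Then $\alpha^2/(dL^4)=\rho$ and $\alpha\nu=R/\rho$.

**Step 1: The policy.** Initially $v=z_1=z_2=0$, and a threshold is set to $H=L^4\sqrt n$. Let $z_3,\dots,z_{N+2}$ be $b_1,\dots,b_N$ in uniformly random order. In each round the learner draws a label and plays the corresponding action:

- label $(\pm,i)$, for $i\le N+2$, has probability $q_i=1/(4iL)$ and action $\pm z_i/8$;
- label $(\pm,m,j)$, for $m\le N$ and $|j|\le L$, has probability $p=1/(8N(2L+1))$ and action $(\pm\frac14+\sigma\bar\xi)v+j\kappa b_m$, with a fresh $\bar\xi$;
- the remaining probability, which is at least $1/4$, goes to the origin.

All these actions lie in $\mathcal K/2$.

Play is divided into phases. At any time, let $G$ be the sum of the links $g_t$ so far in the current phase, and let $w=|u(v)|$. These determine $\Phi$, $s$, $\bar G$ and $D$. Write
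$$
\Phi_i=\Phi(u(z_i)/8),\qquad D_\pm=\bar G(\pm u(v)/4)-G(0).
$$

The *estimate* for a label is the total loss observed under that label in the current phase, divided by its probability. For example, $\hat G_{\pm,m,j}$ estimates $\bar G(\pm u(v)/4+j\kappa u(b_m))$. Let $\hat\Phi_i$ and $\hat D_\pm$ be the plug-in estimates, where $\hat D_\pm$ uses the average of $\hat G_{\pm,m,0}$ over $m$. Put
$$
\hat D=\max\{\hat D_+,\hat D_-\},\qquad Y_\pm=\frac1\kappa\sum_{m,j}c_j\hat G_{\pm,m,j}\,b_m .
$$

After each round, two rules are checked.

1. Suppose that $\hat D\ge H$. In case (b), set $z_k=\psi_k(Y_\pm/\nu)$ for $k=1,2$, using the sign that attains $\hat D$. Halt if $H\ge R$. Otherwise double $H$ and start a new phase.
2. Suppose that Rule 1 does not fire and $\hat\Phi_i>\hat D+3\epsilon\sqrt i$ for some $i$. Set $v=z_i$ and start a new phase.

The policy also halts after round $n$. In case (a) it halts the first time Rule 1 fires.

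**Step 2: Concentration.** For the analysis, write $u_m=u(b_m)$ and index the points so that $|u_1|\ge\dots\ge|u_N|$. Let $\bar Y_\pm$ be $Y_\pm$ with each estimate replaced by the quantity it estimates. We claim that, with probability at least $1-1/n$, the following hold at all times.

- **(E1)** For every $m$, one of $b_1,\dots,b_m$ appears as some $z_i$ with $3\le i\le2NL/m$.
- **(E2)** $|\hat\Phi_i-\Phi_i|\le\epsilon\sqrt i$ for all $i$, and $|\hat D_\pm-D_\pm|\le\epsilon$.
- **(E3)** In case (b), if $\bar Y_\pm/\nu=a\theta+e$ for some $|a|\ge\alpha$ and $\|e\|\le1$, then $\max_k|u(\psi_k(Y_\pm/\nu))|\ge\rho$.

For a given $m$, (E1) fails with probability at most $(1-m/N)^{NL/m}\le e^{-L}$.

For the other claims, condition on the history at the start of a phase and imagine continuing that phase for a fixed number of rounds. Then $G$ is deterministic and the rounds are independent. By Bernstein's inequality, an estimate with sampling probability $q\ge L/n$ has error at most $3\sqrt{nL/q}$, except with probability $2e^{-L}$. Since $n\ge dL^3$, this gives (E2).

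For (E3), write $Y_\pm-\bar Y_\pm=\sum_m\zeta_mb_m$, where $\zeta_m$ is the error in $\kappa^{-1}\sum_jc_j\hat G_{\pm,m,j}$. Only one label is drawn per round. So for $\beta\in\mathbb R^N$, the variable $\sum_m\beta_m\zeta_m$ is a sum of independent centred terms bounded by $CNL^3\|\beta\|_\infty$, with total variance at most $CnNL^5\|\beta\|^2$. With $\nu_0=L^3\sqrt{dn}$, Bernstein's inequality gives
$$
\mathbb P\Big(\Big|\sum_m\beta_m\zeta_m\Big|>\nu_0\big(t\|\beta\|+t^2\|\beta\|_\infty\big)\Big)\le2e^{-t^2}. \tag{6}
$$
In particular, the event $\mathcal E=\{\max_m|\zeta_m|\le2L\nu_0\}$ fails with probability at most $2Ne^{-L}$.

Let $y$ be a unit vector and $\beta_m=\langle y,b_m\rangle$, so that $\|\beta\|=1$. Fix $t\ge1$. The coordinates with $|\beta_m|>1/t$ satisfy $\sum|\beta_m|\le t$, so they contribute at most $2L\nu_0t$ on $\mathcal E$. By (6), the rest contribute at most $2\nu_0t$, except with probability $2e^{-t^2}$. Hence $\mathbf 1_{\mathcal E}(Y_\pm-\bar Y_\pm)/\nu$ is subgaussian, and Lemma 4 gives (E3).

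A union bound over phases, lengths and estimates bounds the total failure probability by $Cn^3e^{-L}\le1/n$. Steps 3–5 take place on the event that (E1)–(E3) hold.

**Step 3: Invariants.** At every time in a phase, including its last round,
$$
D\le2H,\qquad\Phi_i\le D+6\epsilon\sqrt i. \tag{7}
$$
Indeed, one round earlier either the phase was empty or neither rule fired. At that time (E2) gave $D\le H+\epsilon$ and $\Phi_i\le D+5\epsilon\sqrt i$. A single round changes each of $D$ and $\Phi_i$ by at most $1$.

By (E1), (7) and the monotonicity of $\Phi$,
$$
\Phi(u_m/8)\le D+\delta\sqrt{N/m}\qquad\text{for all }m. \tag{8}
$$
Call $m$ *heavy* if $|u_m|\ge8w$, and *light* otherwise. For heavy $m$, Lemma 7 and (5) give $\Phi(u_m/8)\ge2\Phi(w/2)\ge2D$. Therefore
$$
\Phi(u_m/8)\le2\delta\sqrt{N/m}\qquad\text{for heavy }m. \tag{9}
$$
Also, if $m$ is heavy, then every action $y$ with label $(\pm,m,j)$ satisfies
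$$
|u(y)|\le5w/16+|u_m|/256\le|u_m|/8. \tag{10}
$$

When Rule 2 fires, $\Phi_i>D+\epsilon\ge\Phi(w/4)+\epsilon$. By Lemma 7, this forces $|u(z_i)|>\max\{2w,1/n\}$. So $w$ never decreases, and Rule 2 fires at most $1+\log_2n$ times.

When Rule 1 fires, $D\ge H-\epsilon\ge H/2$, which implies $w>0$ and $H\le2n$. Consequently there are at most $L$ phases.

**Step 4: The returned points.** Consider a time at which Rule 1 fires.

In case (a), $D\ge H/2=L\delta/2$. For heavy $m$, Lemma 7 and (5) give $\Phi(u_m/8)\ge D|u_m|/(4w)$. Together with (9), this yields $|u_m|\le16w\sqrt{N/m}/L$. By (1),
$$
1\le\sum_mu_m^2\le64w^2N+\frac{256w^2N\log(eN)}{L^2}\le256w^2d .
$$
Thus $w\ge1/(16\sqrt d)\ge\rho$, as required.

In case (b), let $r_0=\pm u(v)/4$ correspond to the chosen sign, and take $A$ from Lemma 8. We have $\bar G(0)-G(0)\le\Phi(w/16)\le D/4\le H/2$. By convexity,
$$
Ar_0\ge\bar G(r_0)-\bar G(0)\ge H-\epsilon-H/2\ge H/4 ,
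$$
so $|A|\ge H/w$.

Define $e_m=\kappa^{-1}\sum_jc_j\bar G(r_0+j\kappa u_m)-Au_m$. By (1), $\bar Y_\pm=A\theta+\sum_me_mb_m$. For light $m$, Lemma 8 gives $|e_m|\le1$.

For heavy $m$, put $r=|u_m|/8\ge w$. Since $\sum_jc_j=0$, Lemma 7 and (10) bound the first term of $e_m$ by $2L\Phi(r)/\kappa$ in absolute value. The number $A$ is an average of slopes of $G$ on $[-5w/16,5w/16]$. Convexity bounds these slopes in absolute value by $2\Phi(r)/(r-5w/16)\le3\Phi(r)/r$, so $|Au_m|\le24\Phi(r)$. By (9), $|e_m|\le CL^3\delta\sqrt{N/m}$. Altogether,
$$
\Big\|\sum_me_mb_m\Big\|^2\le N+CL^7\delta^2N\le\nu^2 .
$$
Since $\alpha\nu=R/\rho$, (E3) shows that
$$
\text{if Rule 1 fires with }H/w\ge R/\rho,\text{ then the new }z_1,z_2\text{ satisfy }\max_k|u(z_k)|\ge\rho. \tag{11}
$$
If the policy halts before round $n$, then $H\ge R$. Either $w\ge\rho$ or (11) applies, which proves the second claim of the proposition.

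**Step 5: The regret of a phase.** Let $\mu$ be the law of the actions in a phase, and evaluate $G$ at the end of that phase. Replacing each $f_t(x_t)$ by its conditional mean does not change the expected regret. After this replacement, Lemma 7 bounds the contribution of the phase by
$$
\int\big(G(u(y))-G(0)\big)\,\mathrm d\mu(y)+\rho s. \tag{12}
$$
Note that $\epsilon\le\delta\le H\le2R$ throughout.

For $i\ge3$, write $z_i=b_{m(i)}$, and let $\Xi=\sum_{i\ge3}2q_i\sqrt{N/m(i)}$. Each $m(i)$ is uniform, so the unconditional mean of $\Xi$ is at most $1$.

By (7) and (8), the labels $(\pm,i)$ contribute at most $3H+\delta\,\Xi$ to the integral. A label $(\pm,m,j)$ costs at most $4D+1$ if $m$ is light, by Lemma 8. If $m$ is heavy, it costs at most $2\delta\sqrt{N/m}$ by (9) and (10), and this bound averages over $m$ to at most $4\delta$. The integral is therefore at most $C(1+\Xi)R$.

It remains to show that $\rho s\le CR$.

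**Case 1: Rule 1 did not fire in any earlier phase.** Then $H=L^4\sqrt n$, and (8) gives $s|u_m|/8\le2H+\delta\sqrt{N/m}$. Summing squares and using (1) shows that $s\le C\sqrt d\,L^4\sqrt n$. This gives $\rho s\le CR$ in both (a) and (b).

**Case 2: Rule 1 fired earlier and $H/w<2R/\rho$.** By (5) and (7), $s\le4D/w\le8H/w\le16R/\rho$.

**Case 3: Rule 1 fired earlier and $H/w\ge2R/\rho$.** When it last fired, the threshold was $H/2$ and $w$ was no larger than it is now. By (11), $|u(z_k)|\ge\rho$ for some $k\le2$. Then (7) gives $\rho s/8\le\Phi_k\le3H\le6R$.

**Summary.** On the event of Step 2 there are at most $L$ phases, and (12) is at most $C(1+\Xi)R$ for each. Off that event the regret is at most $n$. Taking expectations completes the proof. ∎

## 5 Proof of Theorem 2

The direction will be a vertex of a random polytope. We first show that a learner makes slow progress when $\theta$ is Gaussian, and then that the uniform prior on the vertices behaves in the same way.

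Let $k=\rho d/100$ and $M=\lfloor e^k\rfloor$. Since $\rho d\ge\rho^2d$, the hypothesis makes $k/\log n$ as large a constant as we wish. In particular, $M\ge d$.

**Step 1: The polytope.** Draw $\theta_1,\dots,\theta_M$ independently from the Gaussian law $\gamma$ with mean zero and covariance $I/d$. Let $\hat\gamma$ be their empirical measure. With positive probability they span $\mathbb R^d$ and have the following properties.

- **(P1)** $1/2\le\|\theta_j\|^2\le2$ for all $j$.
- **(P2)** If $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le k$, then fewer than $d$ indices satisfy $\|\theta_j\|_Q^2>16k/d$.
- **(P3)** $|\hat\gamma(A)-\gamma(A)|\le e^{-k/3}$ whenever $A$ is defined by at most $n+2$ simultaneous polynomial inequalities of degree at most two.

Property (P1) fails with probability at most $2Me^{-d/16}$.

For (P2), let $\Gamma$ be a square matrix whose columns are $d$ of the vectors $\sqrt d\,\theta_j$. The map $\Gamma\mapsto\sup_Q\|Q^{1/2}\Gamma\|_F$ is $1$-Lipschitz in the Frobenius norm. Its mean is at most $\sqrt k\,\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt{kd}$. By Gaussian concentration, it exceeds $4\sqrt{kd}$ with probability at most $e^{-2kd}$. There are at most $e^{kd}$ choices of columns, so a union bound applies.

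The sets in (P3) have VC dimension at most $Cd^2n\log n\le Cn^3$. The expected largest discrepancy is thus at most $C\sqrt{n^3/M}$ (Vershynin, 2018, §8.3), and Markov's inequality applies.

Fix such vectors and let $\mathcal K=\operatorname{conv}(\pm\theta_1,\dots,\pm\theta_M)$.

**Step 2: A Gaussian linear bandit.** Consider a deterministic policy on $\mathcal K$ that observes $y_t=\langle x_t,\theta\rangle+\omega\xi_t$. Here the $\xi_t$ are independent standard Gaussians and $\omega^2=200n/(dk)$. Suppose first that $\theta\sim\gamma$.

The posterior after round $t$ is Gaussian, with mean $\mu_t$ and covariance
$$
\Sigma_t=\Big(dI+\omega^{-2}\sum_{i\le t}x_ix_i^\top\Big)^{-1}.
$$
The matrices $Q_t=I-d\Sigma_t$ are predictable and increasing. They satisfy $0\preceq Q_t\preceq I$ and $\operatorname{tr}Q_t\le2n/(d\omega^2)\le k$. Given the past, $\mu_t-\mu_{t-1}$ is centred Gaussian with covariance $(Q_t-Q_{t-1})/d$.

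We use the standard maximal inequality: a martingale started at zero, with conditionally Gaussian increments of total variance at most $V$, leaves $[-a,a]$ with probability at most $2e^{-a^2/(2V)}$.

Let $t_j$ be the first $t$ with $\|\theta_j\|_{Q_t}^2>16k/d$. This time is predictable, and we split the martingale $\langle\theta_j,\mu_t\rangle$ there.

- The increments before $t_j$ have total variance at most $16k/d^2$. Their partial sums stay within $8k/d$ for all $j$, except with probability $2Me^{-2k}$.
- The increments from $t_j$ onwards have total variance at most $2/d$. Put $a=2\sqrt{\log(100n)/d}$. Given $t_j\le n$, their partial sums leave $[-a,a]$ with probability at most $1/(50n)$.

By (P2) applied to $Q_n$, we have $\sum_j\mathbb P(t_j\le n)\le d$. So the second kind of failure occurs for some $j$ with probability at most $1/50$. Outside these events, $h_{\mathcal K}(\mu_t)\le8k/d+a$ for every $t$.

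Finally, given the past, $\langle x_t,\theta-\mu_{t-1}\rangle$ is centred Gaussian with variance at most $2/d$. It exceeds $a$ with probability at most $1/(100n)$. Hence, with probability at least $0.95$,
$$
\max_{t\le n}\langle x_t,\theta\rangle\le8k/d+2a\le\rho/4. \tag{13}
$$

**Step 3: Changing the prior.** Let $\Lambda$ be the density of the final posterior with respect to $\gamma$. Its logarithm is a polynomial of degree at most two. By the chain rule for mutual information,
$$
\mathbb E\log\Lambda(\theta)=\frac12\,\mathbb E\sum_{t=1}^n\log\big(1+\omega^{-2}\|x_t\|^2_{\Sigma_{t-1}}\big)\le\frac k{200}.
$$
The negative part of $\log\Lambda(\theta)$ has mean at most $1$, because $-l\log l\le1$. Markov's inequality gives $\mathbb P(\Lambda(\theta)>e^{k/4})\le0.05$.

For each history, let $A$ be the set of $\theta$ for which $\Lambda(\theta)\le e^{k/4}$ and $\max_t\langle x_t,\theta\rangle\le\rho/4$. Together with (13), the last bound shows that $\mathbb E\int_A\Lambda\,\mathrm d\gamma\ge0.9$. By (P3),
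$$
\int_A\Lambda\,\mathrm d\hat\gamma=\int_0^{e^{k/4}}\hat\gamma(A\cap\{\Lambda>l\})\,\mathrm dl\ge\int_A\Lambda\,\mathrm d\gamma-e^{-k/12}.
$$
By Bayes' rule, $\Lambda(\theta)$ is the likelihood ratio of the history under $\theta$ to the history under the prior $\gamma$. The expectation of the left-hand side is therefore the probability that $\theta\in A$ when $\theta\sim\hat\gamma$.

So under $\hat\gamma$, we have $\max_t\langle x_t,\theta\rangle\le\rho/4$ with probability at least $0.8$. Conditioning on the learner's randomness extends this to all policies.

**Step 4: The adversary.** Let $\beta=1/(C\omega\sqrt{\log n})$. Since $n\ge d^2$, we have $\omega\ge1$. For large $C$, it follows that $\beta\le1/8$, and that $\max_t|\beta\omega\xi_t|\le1/4$ with probability at least $0.9$.

Let $\eta_t$ be $\beta\omega\xi_t$ clipped to $[-1/4,1/4]$. The adversary draws $\theta\sim\hat\gamma$ and plays
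$$
f_t(x)=\tfrac12-\eta_t-\beta\min\{\langle x,\theta\rangle,\rho/2\}.
$$
By (P1), these losses satisfy (a)–(c), and all are minimised at $\rho\theta\in\rho\mathcal K$.

Any policy for this game defines a policy for the linear bandit: feed it $1/2-\beta y_t$, clipped to $[0,1]$. The two runs coincide if no $\eta_t$ is clipped and $\max_t\langle x_t,\theta\rangle\le\rho/4$ in the linear run. This has probability at least $0.7$, and the regret is then at least $n\beta\rho/4$. The regret is never negative, so
$$
\mathfrak R_n(\mathcal K,\rho)\ge\frac{n\beta\rho}{8}\ge c\,\rho^{3/2}d\sqrt{n/\log n}.\qquad∎
$$

## 6 Proof of Lemma 8

Only values of $G$ on $[-1/2,1/2]$ enter the statement, and $G$ is $2n$-Lipschitz there. Replace $G$ by a convex, $2n$-Lipschitz extension from this interval to $\mathbb R$, and let $\tilde G(y)=\mathbb E\,G(y+\sigma w\xi)$. By the Gaussian tail bound, both $\|\tilde G-\bar G\|_\infty$ and $|\tilde G'(r_0)-A|$ are at most $Cne^{-L/2}$.

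Differentiating the Gaussian density $2L$ times produces a Hermite polynomial with second moment $(2L)!$. Hence
$$
\|\tilde G^{(2L+1)}\|_\infty\le2n\sqrt{(2L)!}\,(\sigma w)^{-2L}.
$$
For smooth $\phi$, the remainder formula for Lagrange interpolation gives $|\phi'(0)-\sum_jc_j\phi(j)|\le\|\phi^{(2L+1)}\|_\infty$. Apply this to $\phi(y)=\tilde G(r_0+y\kappa r)/\kappa$. Since $\kappa|r|/(\sigma w)\le1/(2L^{3/2})$, the error is at most $16nL^{-2L}$. Returning from $\tilde G$ to $\bar G$ adds at most $CL^3ne^{-L/2}$. The total is below $1$, which proves the first claim.

For the second, let $F(y)=G(y)-G(0)+s|y|$. The argument of Lemma 7 applies to the extension and shows that $0\le F(y)\le3n|y|$. Put $a=j\kappa r/(\sigma w)$, so that $|a|\le1/(2\sqrt L)$. On $[-\sqrt L,\sqrt L]$, the density of $\xi+a$ is at most twice that of $\xi$. Bounding the tails as before,
$$
\begin{aligned}
\bar G(r_0+j\kappa r)-G(0)&\le\mathbb E\,F(r_0+\sigma w(\xi+a))+Cne^{-L/2}\\
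&\le2\,\mathbb E\,F(r_0+\sigma w\bar\xi)+Cne^{-L/4}\\
&\le2(D+sw/4)+1 .
\end{aligned}
$$
By (5), this is at most $4D+1$. ∎
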